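\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Olog}{\widetilde{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\varalg}{\texttt{VarCMDP}}
\newcommand{\budalg}{\texttt{BudgetCMDP}}

\title{Variance- and Budget-Adaptive Regret without Cancellations\\ in Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns in a Constrained Markov Decision Process (CMDP) should be nearly optimal and nearly feasible in most episodes, without using good episodes to offset bad ones. Efroni, Mannor and Pirotta bounded this strong form of regret by a single worst-case quantity, shared by the objective and all the constraints. We show that each cost can instead be charged according to its own difficulty. Let the CMDP have $I$ constraints and $D$ unknown distributions ($D=SAH$ in general, $D=SA$ if it is stationary), and let the total costs of an episode be at most $B$. Our first algorithm has strong regret $\Olog(\sqrt{(I+1)D\sum_k\VV_k}+(I+1)DB)$ for each cost, where $\VV_k$ is the variance of that cost in episode $k$, excluding the agent's own randomization. Our second algorithm has strong regret $\Olog(\sqrt{DB\alpha K}+DB)$ over $K$ episodes, where $\alpha$ is the budget of the constraint, or the optimal value in the case of the objective. This bound is only logarithmic in $I$. Both algorithms run in polynomial time and need no Slater point. Up to logarithms, the second bound is optimal, and so is the first for a fixed number of constraints.
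\end{abstract}

{\small\tableofcontents}

\section{Introduction}
The constraints of a control problem are rarely alike. A delivery robot may have a generous limit on a noisy travel time, a tight limit on an almost predictable energy use, and a very small limit on the probability of a collision. Constrained MDPs~\cite{altman} express all of these as budgets on expected cumulative costs. When the model is unknown, some violation during learning is unavoidable. One would like it to be small for the predictable cost and for the rare event, whatever happens with the noisy cost.

Efroni, Mannor and Pirotta~\cite{emp} measured performance by $\Reg_+$, which sums the positive part of each episode's error. For $S$ states, $A$ actions, horizon $H$ and at most $\N$ successors per state-action pair, their main theorem bounds $\Reg_+$ with leading term $\Olog(\sqrt{S\N AH^4K})$, for the objective and the constraints alike.\footnote{The factor $A$ is absent from the printed statement. It is present in the visitation lemma used in the proof, and Prop.~\ref{prop:lower} shows that it cannot be dropped.} This bound does not improve when a cost has low variance or a small budget. A bound at the worst-case rate $\sqrt{SAH^3K}$ of unconstrained MDPs would have the same defect.

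\paragraph{Objective and Contributions.}
We prove bounds on $\Reg_+$ that adapt to each cost separately. They are stated in terms of the number $D\le SAH$ of unknown distributions and a bound $B$ on the total cost of an episode. Any other dependence on $S$, $A$ and $H$ is logarithmic. We analyze two algorithms.
\begin{description}
\item[\varalg] solves an extended linear program (LP) that may reweight the observed samples. Its regret for each cost scales with the variance of that cost under the executed policies, which it does not need to know. Optimal CMDP policies randomize, so it matters that this variance counts only the noise of the environment.
\item[\budalg] solves an LP with an exploration bonus. Its violation of a constraint scales with the square root of that constraint's budget, and is polylogarithmic in $K$ when the budget is zero. The number of constraints enters only through logarithms.
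\end{description}
Tab.~\ref{tab} specializes the bounds to the setting of~\cite{emp}. Both algorithms execute their LP solution in the same way. At every step they plan on random subsamples of the data, and they write each new observation into those data. The resulting policies use the history of the current episode, whereas those of~\cite{emp} are Markov. We also give Markov versions, which lose a factor of at most $\N$ in $D$ (Prop.~\ref{prop:markov}).

\begin{table}[h]
\centering\small
\begin{tabular}{|l||c|c|}
\hline
Algorithm & Criterion & Bound for cost $i$, up to logarithms\\ \hline\hline
\texttt{OptCMDP}~\cite{emp} & $\Reg_+$ & $\sqrt{S\N AH^4K}$ (leading term)\\ \hline
Liu, Li and Yang~\cite{lly}, $I=1$ & signed & $\sqrt{SAH^3K}$ (leading term)\\ \hline
\varalg{} (Thm.~\ref{thm:var}) & $\Reg_+$ & $\sqrt{(I+1)SAH\sum_k\VV_i(\pi_k)}+(I+1)SAH^2$\\ \hline
\budalg{} (Thm.~\ref{thm:bud}) & $\Reg_+$ & $\sqrt{SAH^2\alpha_iK}+SAH^2$\\ \hline
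\end{tabular}
\caption{Bounds for time-dependent CMDPs with immediate costs in $[0,1]$. Here $\VV_i(\pi_k)\le H^2$ is a variance, $\alpha_i\le H$ is the budget of constraint $i$, and $\alpha_0$ is the optimal value. See Sec.~\ref{sec:prelim} for definitions.}
\label{tab}
\end{table}

\subsection{Related Work}
Optimistic planning for episodic CMDPs was analyzed in~\cite{emp,brantley}. Much of the later work on $\Reg_+$ asks whether Lagrangian methods can control it. Positive answers were given in~\cite{muller23,muller24}, and with the rate $\sqrt K$ by policy optimization in~\cite{stradi}. Strict feasibility allows smaller violation at the price of a dependence on the Slater margin~\cite{liu21,flexdome}. Zhou~\cite{zhoulinear} obtains the rate $\sqrt K$ in linear CMDPs under feasibility alone. The sharpest tabular bound we know of is due to Liu, Li and Yang~\cite{lly}. It has the worst-case optimal leading term, for one constraint and known costs, but it allows cancellations. Instance-dependent regret has been studied for step-wise constraints~\cite{stepwise}. For constraints on expected cumulative costs, we know of no earlier tabular bound on $\Reg_+$ that scales with the variances or the budgets.

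Without constraints, the worst-case regret is of order $\sqrt{SAH^3K}$~\cite{domingues,zcld}, and bounds that adapt to the value or the variance are well developed~\cite{zanette,zzd,zcld}. Bounds in terms of the variance of the executed policies appear in~\cite{wang}. For stationary MDPs with total reward at most one, the regret is $\Olog(\sqrt{SAK}+S^2A)$ with logarithms of $H$~\cite{mvp}, and $\Olog(\sqrt{SAK}+S^8A^3)$ without them~\cite{zzfd}. The sharp tabular analyses rely on Bellman optimality, or on the independence of the next-step values from the current empirical kernel. Both fail for the solution of a constrained LP, as discussed in~\cite{lly}. Models in which many state-action pairs share a distribution appear in~\cite{asadi,wan}.

Several of our tools are borrowed. That averaging over subsamples (bagging) stabilizes an arbitrary algorithm was shown in~\cite{soloff}. Our two-column table is the supersample of~\cite{steinke}, and Lem.~\ref{lem:chang} follows the entropic proof of Chang's inequality~\cite{imr}. Doubling batches with a union bound over update schedules come from~\cite{zcld}, and our random resets are in the spirit of the resampling argument of~\cite{mt}. Bonuses of order $1/n$ were used in~\cite{menard}. The weights in Lem.~\ref{lem:optvar} are those of empirical likelihood~\cite{owen}. To our knowledge, the execution rule of Sec.~\ref{sec:bag} and its analysis are new.

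\section{Preliminaries}\label{sec:prelim}
\subsection{Finite-Horizon Constrained MDPs}
A \emph{triple} $y=(h,s,a)$ consists of a step $h\in[H]$, a state and an action. The triples are partitioned into $D$ known \emph{classes}, and $x(y)$ is the class of $y$. Class $x$ has an unknown distribution $P_x$ on a measurable space $\Omega$. When the agent plays $y$, it observes an independent \emph{outcome} $\omega\sim P_{x(y)}$, moves to the state $f_y(\omega)$, and pays the costs $\ell_{i,y}(\omega)\ge0$ for $i=0,\dots,I$. The maps $f_y$ and $\ell_{i,y}$ are known. Cost $0$ is the objective, and every episode starts at $s_1$.

This is only a way of recording which triples share a distribution. The CMDP of~\cite{emp}, with unknown transitions and unknown random costs, is the case where $\omega$ is the observed vector of next state and costs and each triple is its own class. Then $D=SAH$. If the model does not depend on $h$, then $D=SA$.

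A policy chooses actions from the history of the episode and from a random seed $U$. Let $X_i$ be the total of cost $i$ over the episode, and define
\[
V_i(\pi)=\E^\pi[X_i],\qquad \VV_i(\pi)=\E^\pi\big[\Var(X_i\mid U)\big].
\]
Thus $\VV_i(\pi)$ is the average variance of the deterministic policies that $\pi$ mixes. Given budgets $\alpha_1,\dots,\alpha_I$, the goal is to minimize $V_0(\pi)$ subject to $V_i(\pi)\le\alpha_i$ for $i\in[I]$.

\begin{assumption}[Feasibility]\label{as:feas}
Some policy meets all the budgets.
\end{assumption}
\begin{assumption}[Bounded totals]\label{as:bdd}
For a known $B$, every policy has $X_i\le B$ almost surely for all $i$, and $\alpha_i\in[0,B]$.
\end{assumption}
Both assumptions are in force throughout. The second holds with $B=H$ in the setting of~\cite{emp}. Every policy has the same occupancy measure as some randomized Markov policy~\cite{altman}. Hence there is an optimal Markov policy $\pi^\star$, and allowing history does not change the benchmark. We write $\alpha_0:=V_0(\pi^\star)$ for the optimal value, which is unknown to the agent.

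\subsection{The Learning Problem}
The agent plays a known number $K$ of episodes. Let $\F_{k-1}$ contain everything that happened before episode $k$. It determines the policy $\pi_k$, whose seed is drawn afresh. The strong regret for cost $i$ is
\[
\Reg_+(K;i)=\sum_{k=1}^K\big[V_i(\pi_k)-\alpha_i\big]_+ .
\]
The two criteria of~\cite{emp} are $\Reg_+(K;0)$ and $\max_{i\in[I]}\Reg_+(K;i)$.

\subsection{Linear Programming on a Bag of Samples}\label{sec:flows}
A \emph{bag} $b$ holds outcomes $b_{x,1},\dots,b_{x,m_x}$ for each class $x$. Given a parameter $C$, the \emph{stopping rate} of class $x$ is $\beta_x=\min\{1,C/m_x\}$, with $\beta_x=1$ if $m_x=0$. A class and its triples are \emph{active} if $\beta_x<1$.

We plan in the model where a visit to class $x$ ends the episode with probability $\beta_x$, and otherwise uses an outcome from the bag. Inside sums over $y$ we write $x$ for $x(y)$. A \emph{flow} consists of numbers $q(y)\ge0$ and, for active $y$ and $r\in[m_x]$, numbers $z(y,r)\ge0$, such that
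\begin{equation}\label{eq:flow}
\begin{gathered}
\sum_a q(1,s,a)=\ind\{s=s_1\},\qquad \frac1{m_x}\sum_r z(y,r)=q(y),\\
\sum_{a'} q(h+1,s',a')=\sum_{y=(h,s,a)\text{ active}}\frac{1-\beta_x}{m_x}\sum_r z(y,r)\,\ind\{f_y(b_{x,r})=s'\}.
\end{gathered}
\end{equation}
Here $q$ is an occupancy measure and $z(y,r)/q(y)$ is the weight given to the $r$-th outcome at $y$. The flow is \emph{unweighted} if $z(y,r)=q(y)$ throughout. Its costs and its stopping probability are the linear functions
\[
\hat c_i=\sum_{y\text{ active}}\frac{1-\beta_x}{m_x}\sum_r z(y,r)\,\ell_{i,y}(b_{x,r}),\qquad
\hat\rho=\sum_y\beta_x\,q(y).
\]
A \emph{planner} is a fixed measurable map from bags to flows. It has \emph{radius} $\theta$ if its output always satisfies
\begin{equation}\label{eq:radius}
\sum_r\Big(\sqrt{z(y,r)}-\sqrt{q(y)}\Big)^2\le\theta\,q(y)\qquad\text{for all active }y.
\end{equation}
Our planners solve an LP with a fixed tie-breaking rule. If the LP is infeasible, they return the unweighted flow of a fixed policy.

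\subsection{Notations and Definitions}\label{sec:notation}
For a confidence level $\delta\in(0,1)$, let
\[
L=4\ln\frac{4SAHK(I+1)}{\delta}\ge5,\qquad \mathcal E=\{2^{-t}:t=0,1,\dots,\lceil\log_2K\rceil\}.
\]
Note that $|\mathcal E|\le K$. The symbol $O$ hides universal constants, and $\Olog$ also hides powers of $L$. The algorithms divide all costs and budgets by $B$, so we take $B=1$ when describing and analyzing them.

A triple is \emph{reachable} if some policy visits it with positive probability. We delete from each class the null set of outcomes that send some $y$ to a successor of probability zero, or that make some $\ell_{i,y}$ exceed its essential supremum given the successor. Every trajectory from $s_1$ built from the remaining outcomes then visits only reachable triples and has $X_i\le 1$. In particular, flows vanish on unreachable triples and satisfy $\hat c_i\le1$. The proofs consider reachable triples only.

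\section{Bagged Planning for CMDPs}\label{sec:bag}
Alg.~\ref{alg} turns any planner of radius $\theta$ into a learning algorithm. Each class $x$ keeps a \emph{batch} of $3m_x$ outcomes and a \emph{buffer} of newer ones. A \emph{table} $T$ has, for each class, an array with $m_x$ rows and two columns. A \emph{fresh table} is filled with copies of $2m_x$ entries of each batch, drawn uniformly without replacement. A \emph{random bag} from $T$ takes one cell from every row, uniformly and independently.

\begin{algorithm}[h]
\caption{Bagged planning}\label{alg}
\begin{algorithmic}
\REQUIRE a planner of radius $\theta$, a default action, $C=48\theta+72L^2$, $\gamma=1/(500CL)$
\STATE {\bf Initialize:} $m_x=0$, with an empty batch and buffer, for every class $x$
\FOR{$k=1,\dots,K$}
\STATE Draw a fresh table $T$
\FOR{$h=1,\dots,H$}
\STATE Run trials until one accepts, at most $SHK$ times. A trial draws a random bag from $T$, computes its flow $(q,z)$, and accepts action $a$ with probability $q(h,s_h,a)$
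\IF{no trial accepts}
\STATE Play the default action
\ELSE
\STATE Play the accepted triple $y$, of class $x$, and observe $\omega$
\STATE With probability $\beta_x$, \emph{stop}: finish the episode with the default action
\STATE Otherwise draw a row $r$ of class $x$ with probability $z(y,r)/(m_xq(y))$, and write $\omega$ into the cell of $T$ that the accepted bag took from this row
\ENDIF
\ENDFOR
\STATE Append all outcomes of the episode to the buffers of their classes
\STATE \emph{Reset.} Compute the flow of a random bag from another fresh table. Select at most one class, $x$ with probability $\gamma\beta_x\sum_{y:x(y)=x}q(y)$. Empty its batch and buffer and set $m_x=0$
\STATE \emph{Promotions.} For each $x$, let $m'=\max\{1,2m_x\}$. If its buffer has at least $3m'$ outcomes, make the first $3m'$ its new batch, empty the buffer and set $m_x=m'$
\ENDFOR
\end{algorithmic}
\end{algorithm}

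The difficulty that Alg.~\ref{alg} addresses is that an LP solution depends on all the data and may exploit their noise. The analysis of~\cite{emp} handles this with confidence sets that are valid for all value functions at once, which costs the factor $\N$.

We use two other devices. First, the bagged flow expects the next outcome to be the content of some cell, and the agent replaces that content by the real outcome. The two are exchangeable, and bagging makes the flow insensitive to a typical cell. The real episode therefore follows the planned flow up to an error of order $(\theta+L)/m_x$ per visit, unless the batch of $x$ is atypical given the other batches. Second, a class is reset at a rate proportional to the planner's reliance on it. The harm done by atypical batches can then be read off at the resets. Since a discarded batch is never used again, the deviations at different resets can be bounded jointly.

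For a random bag from a fresh table of episode $k$, we denote by $\bar c_{k,i}$, $\bar\rho_k$ and $\mu_k(y)$ the expectations of $\hat c_i$, $\hat\rho$ and $q(y)$ given $\F_{k-1}$.

\section{Variance-Adaptive Confidence Sets for CMDPs}\label{sec:var}
A Bernstein bonus would need the variance of each cost under $\pi^\star$, which is unknown. \varalg{} instead lets the planner reweight the samples within a polyhedral version of a $\chi^2$ ball. With $L_I=2(I+1)L$, it runs Alg.~\ref{alg} with the planner
\begin{equation}\label{eq:lpvar}
\begin{aligned}
\min_{(q,z)\text{ flow},\ t\ge0}\quad&\hat c_0-\hat\rho\\
\text{s.t.}\quad&\hat c_i-\hat\rho\le\alpha_i&&\forall i\in[I],\\
&t(y,r)\ge2\eta\,|z(y,r)-q(y)|-\eta^2q(y)&&\forall\text{ active }y,\ r\in[m_x],\ \eta\in\{1,\tfrac12,\tfrac14,\dots,\tfrac1{m_x}\},\\
&\textstyle\sum_r t(y,r)\le8L_I\,q(y)&&\forall\text{ active }y.
\end{aligned}
\end{equation}
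This planner has radius $\theta=12L_I$ (Lem.~\ref{lem:radius}). The following guarantee is proved in App.~\ref{app:var}.

\begin{tcolorbox}[boxrule=0pt,arc=0pt]
\begin{theorem}[Regret Bounds for \varalg]\label{thm:var}
Let $\Gamma=(I+L)(D+L)L^2$. With probability at least $1-\delta$, for all $i\in\{0,\dots,I\}$ and $K'\in[K]$,
\[
\Reg_+(K';i)\le O\Bigg(\sqrt{\Gamma\sum_{k=1}^{K'}\VV_i(\pi_k)}+B\,\Gamma\Bigg).
\]
\end{theorem}
\end{tcolorbox}

If cost $i$ has variance at most $\sigma_i^2$ under every deterministic, possibly history-dependent, policy, the bound is $\Olog(\sigma_i\sqrt{(I+1)DK}+(I+1)DB)$. The variances of the other costs play no role. For example, if each deterministic policy leaves a nominal sequence of states and costs with probability at most $p$, then $\sigma_i^2\le pB^2$. At $p=0$ the regret is polylogarithmic in $K$, even when $\pi^\star$ must randomize.

\section{Budget-Adaptive Exploration Bonus for CMDPs}\label{sec:bud}
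The factor $I$ in Thm.~\ref{thm:var} arises because one reweighting has to be optimistic for all the costs together. \budalg{} avoids it by giving each constraint its own slack, computed from the known budget. It runs Alg.~\ref{alg} with the following planner, of radius $\theta=0$:
\begin{equation}\label{eq:lpbud}
\begin{aligned}
\min_{q\text{ unweighted flow},\ v\in\mathbb R}\quad&v\\
\text{s.t.}\quad&\hat c_0\le(1+\eta)v+\hat\rho/\eta&&\forall\eta\in\mathcal E,\\
&\hat c_i\le(1+\eta)\alpha_i+\hat\rho/\eta&&\forall\eta\in\mathcal E,\ i\in[I].
\end{aligned}
\end{equation}
The term $\hat\rho/\eta$ is a bonus of $\beta_x/\eta$ per visit. Imposing all values of $\eta$ at once removes the need to tune it. The proof of the next result is in App.~\ref{app:bud}.

\begin{tcolorbox}[boxrule=0pt,arc=0pt]
\begin{theorem}[Regret Bounds for \budalg]\label{thm:bud}
Let $\Gamma=(D+L)L^3$. With probability at least $1-\delta$, for all $i\in\{0,\dots,I\}$ and $K'\in[K]$,
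\[
\Reg_+(K';i)\le O\Big(\sqrt{\Gamma B\alpha_iK'}+B\,\Gamma\Big).
\]
\end{theorem}
\end{tcolorbox}

Since $\alpha_i\le B$ and $\Reg_+(K;i)\le BK$, the regret is never more than $\Olog(B\sqrt{DK})$. In the setting of~\cite{emp} this is $\Olog(\sqrt{SAH^3K})$. So even in the worst case, Thm.~\ref{thm:bud} gains a factor $\sqrt{\N H}$ over \texttt{OptCMDP} and meets the unconstrained lower bound~\cite{domingues}. A budget $\alpha_i$ gains a further factor $\sqrt{H/\alpha_i}$ in the leading term.

\begin{remark}[Chance constraints and hard budgets]
Suppose the total use of an integer-valued resource may exceed a level $u$ with probability at most $\alpha$. Add the running total, capped at $u+1$, to the state, and charge $B$ when it first exceeds $u$. This multiplies $S$ by $u+2$ and leaves $D$ unchanged. By Thm.~\ref{thm:bud}, the excess probabilities sum to $\Olog(\sqrt{D\alpha K}+D)$, with only a logarithmic dependence on $u$. For a hard budget, $\alpha=0$, they sum to $\Olog(D)$.
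\end{remark}

\section{Markov Policies and Lower Bounds}\label{sec:more}
Alg.~\ref{alg} solves polynomially many LPs per step. Its \emph{Markov version} solves one per episode. It keeps the promotions, has no tables, stops or resets, and takes as its bag the first $m_x$ entries of each batch. It then plays $\pi_h(a\mid s)\propto q(h,s,a)$, with the default action where $q$ vanishes.

\begin{proposition}[Markov policies]\label{prop:markov}
Suppose every triple has at most $\N$ successors of positive probability, and run the Markov version with $C=12(\theta+\N L)$. Then Thm.~\ref{thm:var} holds with $\Gamma=(I+\N)DL^2$, and Thm.~\ref{thm:bud} holds with $\Gamma=\N DL^2$.
\end{proposition}

Both terms in our theorems are needed, by a standard bandit argument.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $K\ge D\ge2$ and $\alpha\in[0,1/4]$. For every agent there is a feasible CMDP with $S=H=B=I=1$, $A=D$, $\alpha_1=\alpha$ and $\sup_\pi\VV_1(\pi)\le2\alpha$, on which
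\[
\E\,\Reg_+(K;1)\ge\tfrac1{32}\big(\sqrt{D\alpha K}+D\big).
\]
The same holds for the objective, with $\alpha_0=\alpha$.
\end{proposition}
Both propositions are proved in App.~\ref{app:more}.

\section{Conclusions and Summary}
We showed that the strong regret of a CMDP can be controlled cost by cost, through the variance or through the budget, with a lower-order term that is linear in the number of unknown distributions. The two results come from one execution rule, whose analysis uses nothing about the planner except its radius.

Some questions remain. We do not know whether the variance bound can be made logarithmic in $I$, or whether Markov policies can attain our bounds without the factor $\N$. Our running time is a large polynomial, and we have not optimized constants or logarithms.

\appendix

\section{Optimistic Algorithm based on Reweighting}\label{app:var}
We prove Thm.~\ref{thm:var} by combining optimism with the on-policy bound of App.~\ref{app:on}. In all the appendices we generate the outcomes as follows. Each class $x$ has an independent \emph{stack} of $HK$ i.i.d.\ draws from $P_x$, and the $t$-th visit to $x$ reveals the $t$-th draw. Every batch is an interval of a stack, and successive batches of a class are disjoint. A stack has at most $(HK)^2$ intervals.

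\subsection{Failure Events}
\begin{lemma}[Most bags are good]\label{lem:good}
For each triple $y$ and each size $m\le HK$, fix at most $(I+1)K$ symmetric conditions on $m$ outcomes, each failing with probability at most $e^{-L}$ under $P_{x(y)}^{\otimes m}$. Call a bag good if it meets the conditions of all active triples. With probability at least $1-\delta/2$, in every episode, a random bag from a fresh table is good with conditional probability at least $1-1/K$.
\end{lemma}
\begin{proof}
For each class and each interval of length $3m$ in its stack, take the fraction of its $m$-subsets that violate a condition of that class. The sum of all these fractions has expectation at most $(HK)^2\,SAH\,(I+1)Ke^{-L}\le\delta/(2K)$. By Markov's inequality the sum is at most $1/K$ with probability at least $1-\delta/2$. A random bag from a fresh table is a uniform $m_x$-subset of each batch, and the claim follows.
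\end{proof}

Let $V^\star_{i,h}(s)$ and $Q^\star_i(y)$ be the value functions of $\pi^\star$ for cost $i$. For $y=(h,s,a)$ define the centered vector $\xi_y(\omega)\in[-1,1]^{I+1}$ by
\[
\xi_{y,i}(\omega)=\ell_{i,y}(\omega)+V^\star_{i,h+1}(f_y(\omega))-Q_i^\star(y).
\]
Let $\mathcal K=\{\lambda\in\mathbb R_+^{I+1}:\|\lambda\|_1\le1/2\}$. In this appendix the condition of $y$ is
\begin{equation}\label{eq:goodvar}
\max_{\lambda\in\mathcal K}\phi_y(\lambda)\le L_I,\qquad\text{where }\phi_y(\lambda)=\sum_{r=1}^{m}\ln\big(1+\lambda^\top\xi_y(b_{x,r})\big).
\end{equation}
To check that it fits Lem.~\ref{lem:good}, note that $\E e^{\phi_y(\lambda)}=1$ for each fixed $\lambda$. Rounding the coordinates of $\lambda$ down to multiples of $1/(2m(I+1))$ changes $\phi_y$ by at most $1$. There are at most $(m(I+1)+1)^{I+1}\le e^{(I+1)L/4}$ rounded points. Since $(I+1)L/4+L+1\le L_I$, Markov's inequality and a union bound show that~\eqref{eq:goodvar} fails with probability at most $e^{-L}$.

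\subsection{Optimism}
\begin{lemma}[Radius]\label{lem:radius}
The planner~\eqref{eq:lpvar} has radius $12L_I$.
\end{lemma}
\begin{proof}
The claim is trivial for the fallback flow and where $q(y)=0$. Otherwise put $w=z(y,r)/q(y)$, $d=|w-1|$ and $t=t(y,r)/q(y)$. We have $(\sqrt w-1)^2\le\min\{d,d^2\}$. If $d\ge1$, the choice $\eta=1$ gives $t\ge d$. If $1/m_x\le d<1$, a choice $\eta\in(d/2,d]$ gives $t\ge\frac34d^2$. So in all cases $(\sqrt w-1)^2\le\frac43t+m_x^{-2}$. The sum over $r$ is at most $\frac{32}3L_I+1\le12L_I$.
\end{proof}

\begin{lemma}[Optimism]\label{lem:optvar}
On a good bag, \eqref{eq:lpvar} is feasible and its solution satisfies $\hat c_i\le\alpha_i+\hat\rho$ for $i=0,\dots,I$.
\end{lemma}
\begin{proof}
Fix an active $y$ and write $\xi_r=\xi_y(b_{x,r})$ and $m=m_x>C\ge4L_I$. Let $\lambda$ maximize the concave function $\phi_y$ on $\mathcal K$. Put
\[
u_r=\frac1{1+\lambda^\top\xi_r}\in[\tfrac23,2],\qquad\tau=\lambda^\top\nabla\phi_y(\lambda)=\sum_r(1-u_r).
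\]
First-order optimality against the vertices of $\mathcal K$ gives $\tau\ge0$ and $\sum_ru_r\xi_{r,i}\le2\tau$ for all $i$. Since $u-1-\ln u\ge(u-1)^2/4$ on $(0,2]$,
\[
\tfrac14\sum_r(u_r-1)^2\le\phi_y(\lambda)-\tau\le L_I-\tau .
\]
Hence $\tau\le L_I$, and the mean $\bar u=1-\tau/m$ of the $u_r$ is at least $3/4$. The weights $w_{y,r}=u_r/\bar u$ have mean one and satisfy
\[
\sum_r(w_{y,r}-1)^2\le\tfrac{16}9\cdot4L_I\le8L_I,\qquad\frac1m\sum_rw_{y,r}\,\xi_{r,i}\le\frac{3L_I}m\le\beta_x .
\]
Consider the flow that follows $\pi^\star$ and has $z(y,r)=w_{y,r}q(y)$. By the first inequality it meets the last two lines of~\eqref{eq:lpvar}, with $t(y,r)=(w_{y,r}-1)^2q(y)$. By the second inequality and $Q_i^\star\ge0$,
\[
Q_i^\star(y)\ge\frac{1-\beta_x}{m_x}\sum_rw_{y,r}\big(\ell_{i,y}(b_{x,r})+V^\star_{i,h+1}(f_y(b_{x,r}))\big)-\beta_x .
\]
This also holds for inactive $y$, with the sum omitted. Multiply by $q(y)$ and sum over $y$. The values telescope by~\eqref{eq:flow}, which leaves $\hat c_i-\hat\rho\le V_i(\pi^\star)\le\alpha_i$ for all $i$. So this flow is feasible and has objective at most $\alpha_0$.
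\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}
The events of Lem.~\ref{lem:good} and Lem.~\ref{lem:on} hold together with probability at least $1-\delta$. A bad bag still has $\hat c_i\le1$, so Lem.~\ref{lem:optvar} gives $\bar c_{k,i}\le\alpha_i+\bar\rho_k+1/K$. In the notation of Lem.~\ref{lem:on}, set
\begin{equation}\label{eq:eps}
\varepsilon_k=\bar\rho_k+3\rho_k+e_k+1/K,\qquad\text{so that}\quad\sum_{k=1}^K\varepsilon_k=O\big(CL(D+L)\big)=O(\Gamma).
\end{equation}
By~\eqref{eq:on}, $V_i(\pi_k)-\alpha_i\le2\eta\VV_i(\pi_k)+\varepsilon_k/\eta$ for all $\eta\in\mathcal E$. Lem.~\ref{lem:eta} then gives
\[
[V_i(\pi_k)-\alpha_i]_+\le3\sqrt{2\VV_i(\pi_k)\,\varepsilon_k}+2\varepsilon_k .
\]
Sum over $k\le K'$, apply the Cauchy--Schwarz inequality and restore the scale $B$.\qed

\section{Optimistic Algorithm based on Exploration Bonus}\label{app:bud}
\subsection{Failure Events}
For $i\in\{0,\dots,I\}$ and $\eta\in\mathcal E$, let $W_h^\star(s)\ge0$ be the logarithm of the expectation, under $\pi^\star$ from $(h,s)$, of the exponential of $\eta$ times the remaining cost $i$. For $y=(h,s,a)$ put
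\[
F^\star_y(\omega)=\eta\,\ell_{i,y}(\omega)+W^\star_{h+1}(f_y(\omega)),\qquad\Lambda_y^\star=\ln\int e^{F_y^\star}\,dP_x\ge0 .
\]
In this appendix the conditions of $y$, one for each pair $(i,\eta)$, are
\[
\sum_{r=1}^m\big(F_y^\star(b_{x,r})-\Lambda_y^\star\big)\le L .
\]
The exponential of the left side has mean one. So each condition fails with probability at most $e^{-L}$, and Lem.~\ref{lem:good} applies.

\subsection{Optimism}
\begin{lemma}[Optimism]\label{lem:optbud}
On a good bag, \eqref{eq:lpbud} is feasible and its solution satisfies $\hat c_i\le(1+\eta)\alpha_i+\hat\rho/\eta$ for $i=0,\dots,I$ and all $\eta\in\mathcal E$.
\end{lemma}
\begin{proof}
Let $q$ be the unweighted flow of $\pi^\star$, and fix $(i,\eta)$. By Jensen's inequality, $W_h^\star(s)\ge\sum_a\pi_h^\star(a\mid s)\Lambda^\star_{(h,s,a)}$. Since $\Lambda_y^\star\ge0$ and $C\ge L$, a good bag has
\[
\Lambda_y^\star\ge\frac{1-\beta_x}{m_x}\sum_rF_y^\star(b_{x,r})-\beta_x,
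\]
with the sum omitted for inactive $y$. Multiply by $q(y)$, sum over $y$ and telescope by~\eqref{eq:flow}. Using $X_i\in[0,1]$ and $\eta\le1$, we get
\[
\eta\hat c_i-\hat\rho\le W_1^\star(s_1)\le(e^\eta-1)V_i(\pi^\star)\le\eta(1+\eta)\alpha_i .
\]
Thus $(q,\alpha_0)$ is feasible, and the optimal $v$ is at most $\alpha_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bud}}
On the events of Lem.~\ref{lem:good} and Lem.~\ref{lem:on}, Lem.~\ref{lem:optbud} gives $\bar c_{k,i}\le(1+\eta)\alpha_i+\bar\rho_k/\eta+1/K$. Define $\varepsilon_k$ as in~\eqref{eq:eps}, where now $C=72L^2$. Let $d=[V_i(\pi_k)-\alpha_i]_+$ and $u=\alpha_i+2\VV_i(\pi_k)\le3$. By~\eqref{eq:on}, $d\le\eta u+\varepsilon_k/\eta$ for all $\eta\in\mathcal E$.

Since $X_i\in[0,1]$, we have $\VV_i(\pi_k)\le V_i(\pi_k)\le\alpha_i+d$, and so $u\le3\alpha_i+2d$. By Lem.~\ref{lem:eta},
\[
d\le3\sqrt{3\alpha_i\varepsilon_k}+3\sqrt{2d\,\varepsilon_k}+2\varepsilon_k\le3\sqrt{3\alpha_i\varepsilon_k}+\tfrac12d+11\varepsilon_k .
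\]
Hence $d\le11\sqrt{\alpha_i\varepsilon_k}+22\varepsilon_k$. Sum over $k\le K'$, apply the Cauchy--Schwarz inequality and restore the scale $B$.\qed

\section{Bounds of On-Policy Errors}\label{app:on}
This appendix compares the planned flows with the real episodes. Let $\rho_k$ be the probability, given $\F_{k-1}$, that Alg.~\ref{alg} stops in episode $k$.

\begin{lemma}[On-policy errors]\label{lem:on}
Run Alg.~\ref{alg} with any planner of radius $\theta$. There are random variables $e_k\ge0$ such that, for all $k$, $i$ and $\eta\in\mathcal E$,
\begin{equation}\label{eq:on}
V_i(\pi_k)\le\bar c_{k,i}+2\eta\VV_i(\pi_k)+3\rho_k+e_k/\eta ,
\end{equation}
and, with probability at least $1-\delta/2$,
\[
\sum_{k=1}^K(\bar\rho_k+\rho_k+e_k)=O\big(CL(D+L)\big).
\]
\end{lemma}

\subsection{A Single Episode}\label{sec:single}
Fix the batches of episode $k$ and drop the index $k$. The seed $U$ consists of the placement of batch entries in the fresh table, and of independent coins for each step.

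Let $X_i'$ be the total of cost $i$ strictly before the stopping step, with $X_i'=X_i$ if there is no stop. We consider the following \emph{tests} $G$: the variables $-\eta X_i'$ for $0\le i\le I$ and $\eta\in\mathcal E$, and the variable $\ind\{\text{stop}\}$. There are at most $2(I+1)K$ tests. Each collects a payoff $g_y(\omega)$ at every step before the stop, and a payoff $g_\dagger$ at the stop. Its planned value $\bar G$ is $-\eta\bar c_i$ or $\bar\rho$, respectively.

Fix a test. Run the inner loop of Alg.~\ref{alg} in the true CMDP from step $h$, state $s$ and table $T$. Let $G_h$ be the payoff collected, and let $U_{\ge h}$ be the coins of steps $h,\dots,H$. Define
\[
W_h(s,T)=\E\ln\E\big[e^{G_h}\mid U_{\ge h}\big],\qquad W_{H+1}=0 .
\]
The function $W$ depends on the batches only through their sizes. For an active $y=(h,s,a)$ and a cell $j$ of its class $x$, let $T_j$ be the content of $j$, and let $T^{j\leftarrow\omega}$ be $T$ with that content replaced by $\omega$. Put
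\begin{gather*}
F_{y,j}(T)=g_y(T_j)+W_{h+1}(f_y(T_j),T),\qquad
\Lambda_{y,j}(T)=\ln\int e^{F_{y,j}(T^{j\leftarrow\omega})}P_x(d\omega),\\
\Delta_{y,j}(T)=F_{y,j}(T)-\Lambda_{y,j}(T).
\end{gather*}
By Sec.~\ref{sec:notation}, the values of $F_{y,j}$ lie in $[-1,0]$ or in $[0,1]$, according to the test. Hence $|\Delta_{y,j}|\le1$.

Given the placement of all cells other than $j$, exactly $m_x+1$ entries of the batch of $x$ remain, and $T_j$ is uniform among them. Define
\[
M_{G,y,j}=\prod_{\omega\text{ remaining}}\frac{1+e^{\Delta_{y,j}(T^{j\leftarrow\omega})}}2,\qquad
\kappa_x=\ln\Big(1+\sum_{G}\sum_{y:x(y)=x}\E_{T,j}\,M_{G,y,j}\Big),
\]
where $\E_{T,j}$ averages over a fresh table and a uniform cell $j$ of class $x$. For inactive classes set $\kappa_x=0$. The number $\kappa_x\ge0$ is a function of all the batches, and measures how atypical the batch of $x$ is given the others.

Suppose the batches are \emph{fixed} intervals of the stacks. For each placement, the remaining entries are i.i.d.\ and independent of the other cells. Given those cells, the factors of $M_{G,y,j}$ are therefore independent with mean one. Hence
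\begin{equation}\label{eq:kappa}
\E\big[e^{\kappa_x}\mid\text{all stack entries outside the batch of }x\big]\le3(I+1)KSAH .
\end{equation}

\begin{lemma}[From the plan to the episode]\label{lem:transfer}
Let $\bar\rho(x)=\beta_x\sum_{y:x(y)=x}\mu(y)$, so that $\bar\rho=\sum_x\bar\rho(x)$. For any batches and every test,
\[
\bar G\le\E\ln\E[e^G\mid U]+e_k,\qquad\text{where }\ e_k:=\frac1C\sum_x\bar\rho(x)\,(12\theta+50L+2\kappa_x)+\frac2K .
\]
\end{lemma}
\begin{proof}
Fix $T$. Let $\bar q(y)$ be the mean of $q(y)$ over a random bag from $T$, and let $\bar q_h(s)=\sum_a\bar q(h,s,a)$. For an active $y$ and a cell $j$ in row $r$ of its class, define
\[
z_j=\E[z(y,r)\mid j\text{ in the bag}],\quad q_j^+=\E[q(y)\mid j\text{ in the bag}],\quad q_j^-=\E[q(y)\mid j\text{ not in the bag}].
\]
Note that $q_j^-\in[0,1]$ does not depend on $T_j$, and that its mean over the $2m_x$ cells is $\bar q(y)$.

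\emph{Step 1: telescoping.} Suppose $\bar q_h(s)>0$. A trial at $(h,s)$ accepts with probability $\bar q_h(s)$. Given acceptance, the agent plays $y$ and stops with probability $\beta_x\bar q(y)/\bar q_h(s)$. It plays $y$ and overwrites $j$ with probability $(1-\beta_x)z_j/(2m_x\bar q_h(s))$.

The coins of step $h$ determine which case occurs. Given these coins, the mean of $\ln\E[e^{G_h}\mid U_{\ge h}]$ is $g_\dagger$ in the first case. In the second case it is at least $\Lambda_{y,j}(T)$, by Jensen's inequality over the later coins, because $F\mapsto\ln\int e^FdP_x$ is convex.

All trials fail with probability $(1-\bar q_h(s))^{SHK}$, and all payoffs lie in an interval of length one. Since $p(1-p)^n\le1/n$ for $p\in[0,1]$,
\[
\bar q_h(s)W_h(s,T)\ge\sum_{y=(h,s,\cdot)}\Big[\beta_x\bar q(y)g_\dagger+\frac{1-\beta_x}{2m_x}\sum_jz_j\Lambda_{y,j}(T)\Big]-\frac1{SHK},
\]
with the sum over $j$ omitted for inactive $y$. Substitute $\Lambda=F-\Delta$ and sum over $s$. By~\eqref{eq:flow} averaged over the bag, the terms with $g_\dagger$ and $F$ add up to the planned payoff of step $h$ plus $\sum_{s'}\bar q_{h+1}(s')W_{h+1}(s',T)$. Summing over $h$ and averaging over $T$ gives
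\begin{equation}\label{eq:tele}
\bar G\le\E\ln\E[e^G\mid U]+\frac1K+\sum_{y\text{ active}}(1-\beta_x)\,\E_{T,j}\big[z_j\Delta_{y,j}\big].
\end{equation}

\emph{Step 2: replacing $z_j$ by $q_j^-$.} Fix an active $y$, and write $m=m_x$ and $\mu=\mu(y)=\E_T\,\bar q(y)$. We may assume $\mu>0$. Let $\psi(t)=\ln\frac{1+e^t}2$. By Lem.~\ref{lem:change},
\begin{equation}\label{eq:three}
z_j\Delta_{y,j}\le12\Big(\sqrt{z_j}-\sqrt{q_j^+}\Big)^2+12\Big(\sqrt{q_j^+}-\sqrt{q_j^-}\Big)^2+2q_j^-\psi(\Delta_{y,j}).
\end{equation}
The map $(u,v)\mapsto(\sqrt u-\sqrt v)^2$ is jointly convex. So by~\eqref{eq:radius}, the first square has mean at most $\theta\mu/m$ under $\E_{T,j}$.

For the second square, view $q(y)\in[0,1]$ as a function of the column chosen in each row. By Lem.~\ref{lem:chang}, the mean of this square over $j$ is at most $\frac4m\bar q(y)\ln(1/\bar q(y))$. By concavity, its mean over $T$ and $j$ is at most $\frac4m\mu\ln(1/\mu)$.

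For the last term, average first over $T_j$ given the other cells. Then apply Jensen's inequality under the density $q_j^-/\mu$, and use $q_j^-\le1$:
\[
\E_{T,j}\big[q_j^-\psi(\Delta_{y,j})\big]=\frac{\E_{T,j}[q_j^-\ln M_{G,y,j}]}{m+1}\le\frac\mu{m+1}\ln\frac{\E_{T,j}M_{G,y,j}}\mu\le\frac\mu m\Big(\kappa_x+\ln\frac1\mu\Big).
\]

\emph{Step 3: summing over $y$.} Together with $\mu\ln(1/\mu)\le L\mu+e^{-L}$, the three bounds give
\[
\E_{T,j}[z_j\Delta_{y,j}]\le\frac\mu m\,(12\theta+50L+2\kappa_x)+50e^{-L}.
\]
For active classes $1/m=\beta_x/C$. Since $50SAHe^{-L}\le1/K$, the claim follows from~\eqref{eq:tele}.
\end{proof}

\subsection{Failure Events}
From now on we write $\kappa_{k,x}$ and $\bar\rho_k(x)$ for the quantities of episode $k$. An \emph{update} is a reset or a promotion. Let $n$ be $D$ plus the total number of updates, and let $N$ be the number of resets.

\begin{lemma}[Deviations at resets]\label{lem:reset}
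With probability at least $1-\delta/9$, the following both hold.
\begin{enumerate}
\item[(a)] The sum of $\kappa_{k,x}$ over the pairs $(k,x)$ such that $x$ is reset after episode $k$ is at most $Ln$.
\item[(b)] $\kappa_{k,x}\le2DL$ for all $k$ and $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{schedule} is a finite list of instructions of two kinds: ``make this interval the batch of $x$'', or ``empty the batch of $x$''. We require that the intervals assigned to a class be pairwise disjoint, with lengths of the form $3\cdot2^u$. Starting from empty batches, a schedule determines the batches before each instruction. Its \emph{score} is the sum, over its emptying instructions, of $\kappa_x$ for the emptied class $x$, evaluated just before the instruction.

Fix a schedule of length $t$. The exponential of its score is a product with one factor for each emptying instruction. The batch removed by the first such instruction appears in no later factor. Integrating over that batch, with all other entries fixed, bounds the first factor by~\eqref{eq:kappa} and leaves the others unchanged. Repeating in order gives $\E e^{\text{score}}\le(3(I+1)KSAH)^t$.

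There are at most $(2D(HK)^2)^t$ schedules of length $t$. By Markov's inequality, the probability that some schedule has a score above $L$ times its length is at most
\[
\sum_{t\ge1}\big(6D(HK)^2(I+1)KSAH\,e^{-L}\big)^t\le\sum_{t\ge1}(\delta/10)^t\le\delta/9 .
\]
Outside this event, (a) follows by taking the schedule of the actual updates. Here we use that the reset after an episode precedes the promotions. For (b), take the schedule that installs the batches of episode $k$ and then empties $x$. Its length is at most $D+1$.
\end{proof}

Let $y_1,\dots,y_H$ be the triples played in episode $k$, and put $Z_k=\min\{1,\sum_h\beta_{x(y_h)}\}$. Define
\[
\bar R=\sum_k\bar\rho_k,\qquad R=\sum_k\rho_k,\qquad\Psi=\sum_k\sum_x\bar\rho_k(x)\kappa_{k,x}.
\]
Given $\F_{k-1}$, class $x$ is reset after episode $k$ with probability $\gamma\bar\rho_k(x)$. We apply Lem.~\ref{lem:mart} to three sequences: $Z_k$; the indicator of a reset; and $\min\{1,\kappa_{k,x}/(2DL)\}$ for the reset class $x$, taken to be zero if there is none. Together with Lem.~\ref{lem:reset}, this shows that with probability at least $1-\delta/9-3e^{-L}\ge1-\delta/2$,
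\begin{equation}\label{eq:goodevent}
\sum_k\E[Z_k\mid\F_{k-1}]\le2\sum_kZ_k+2L,\qquad N\le2\gamma\bar R+L,\qquad\gamma\Psi\le2Ln+4DL^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:on}}
\paragraph{First claim.} Apply Lem.~\ref{lem:transfer} to $G=-\eta X_i'$. Since $e^t\le1+t+t^2$ for $t\le1$, we have $\ln\E[e^G\mid U]\le\E[G\mid U]+\Var(G\mid U)$. Therefore
\[
\E X_i'\le\bar c_{k,i}+\eta\,\E\Var(X_i'\mid U)+e_k/\eta .
\]
Since $0\le X_i-X_i'\le\ind\{\text{stop}\}$, we also have $V_i(\pi_k)\le\E X_i'+\rho_k$ and $\E\Var(X_i'\mid U)\le2\VV_i(\pi_k)+2\rho_k$. This proves~\eqref{eq:on}.

\paragraph{Second claim.} Work on the event~\eqref{eq:goodevent}. For the test $\ind\{\text{stop}\}$, Lem.~\ref{lem:transfer} gives $\bar\rho_k\le2\rho_k+e_k$. Hence
\begin{equation}\label{eq:self}
\bar R\le2R+\sum_ke_k .
\end{equation}
We bound each term on the right by $\bar R/4+O(CL(D+L))$.

A class is promoted at most $L-1$ times before its first reset, and at most $L-1$ times from each reset to the next one or to the end. Therefore
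\begin{equation}\label{eq:n}
n\le L(D+N)\le L(D+L)+2\gamma L\bar R .
\end{equation}

Next we show that $\rho_k\le2\E[Z_k\mid\F_{k-1}]$. Given the past and $y_h$, a stop at step $h$ has probability at most $\beta_{x(y_h)}$. So the stops at steps with $\sum_{h'\le h}\beta_{x(y_{h'})}\le1$ have total probability at most $\E[Z_k\mid\F_{k-1}]$. Any other stop forces $Z_k=1$.

The updates of each class cut the episodes into periods, and there are at most $n$ periods over all classes. Before the last episode of a period, class $x$ receives fewer than $3\max\{1,2m_x\}$ visits. Hence the sum over the period of $\min\{1,\beta_x\cdot(\text{visits to }x\text{ in the episode})\}$ is at most $6C+1\le7C$. It follows that $\sum_kZ_k\le7Cn$, and so
\begin{equation}\label{eq:R}
R\le28Cn+4L .
\end{equation}
By~\eqref{eq:n} and $\gamma=1/(500CL)$, we get $2R\le\bar R/4+56CL(D+L)+8L$.

Finally, \eqref{eq:goodevent} and~\eqref{eq:n} give $\Psi\le4L^2\bar R+6L^2(D+L)/\gamma$. Using $L\ge5$ and $C=48\theta+72L^2$,
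\[
\sum_ke_k=\frac{(12\theta+50L)\bar R+2\Psi}C+2\le\frac{\bar R}4+6000L^3(D+L)+2 .
\]
Substituting both bounds into~\eqref{eq:self} gives $\bar R=O(CL(D+L))$. The same bound then follows for $R$ and $\sum_ke_k$.\qed

\section{Proofs for Markov Policies and Lower Bounds}\label{app:more}
\subsection{Proof of Proposition~\ref{prop:markov}}
The bag is now determined by $\F_{k-1}$, so $\bar c_{k,i}=\hat c_i$ and $\bar\rho_k=\hat\rho$. By a union bound over intervals, every bag used is good with probability at least $1-\delta/2$. Lem.~\ref{lem:optvar} needs only $C\ge4L_I$ and Lem.~\ref{lem:optbud} needs only $C\ge L$, so both still apply.

For the analysis, add to the seed independent coins that mark a visit to $x$ as a stop with probability $\beta_x$, without affecting the actions. Define the tests with respect to the first stop, and define $W_h(s)$ as in App.~\ref{sec:single}, now with no table. For a function $w$ from the successors of $y$ to $[-1,1]$, let
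\[
\Delta_y^w(\omega)=g_y(\omega)+w(f_y(\omega))-\ln\int e^{g_y+w\circ f_y}\,dP_x .
\]
For a fixed $w$ and a fixed interval, $\exp\sum_r\psi(\Delta_y^w(b_{x,r}))$ has mean one. At most $e^{\N L}$ functions $w$ take values in multiples of $1/(HK)$. Rounding $w$ to one of them changes the sum by at most $2$, since $\psi$ is $1$-Lipschitz. By a union bound over intervals, triples, tests and rounded functions, with probability at least $1-\delta/4$ we always have
\[
\sum_r\psi\big(\Delta_y^w(b_{x,r})\big)\le(\N+1)L+2\le3\N L .
\]
The telescoping in Step 1 of Lem.~\ref{lem:transfer}, followed by Lem.~\ref{lem:change} and~\eqref{eq:radius}, now gives
\[
\bar G-\E\ln\E[e^G\mid U]\le\sum_{y\text{ active}}\frac{1-\beta_x}{m_x}\sum_rz(y,r)\,\Delta_y^{W_{h+1}}(b_{x,r})\le\sum_{y\text{ active}}\frac{6\theta+6\N L}{m_x}\,q(y)\le\frac{\bar\rho_k}2 .
\]
So~\eqref{eq:on} and~\eqref{eq:self} hold with $e_k=\bar\rho_k/2$, and hence $\bar R\le4R$. Without resets $n\le LD$, so~\eqref{eq:R} gives $R=O(CLD)$ except with probability $e^{-L}$. The proofs of the two theorems go through with $\sum_k\varepsilon_k=O(CLD)$.\qed

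\subsection{Proof of Proposition~\ref{prop:lower}}
The instances are bandits with $D$ arms and a zero objective. One arm has mean constraint cost $\alpha$, and the others have mean $\alpha+d$. The expected strong regret is $d$ times the expected number of pulls of the other arms.

If $\sqrt{D\alpha K}\le D$, use deterministic costs with $d=1-\alpha\ge3/4$, and place the good arm uniformly at random. On average, at least $(D-1)/2\ge D/4$ pulls precede its discovery. Some placement therefore has regret at least $3D/16$, which suffices.

Otherwise $\alpha>D/K$. Use Bernoulli costs with $d=\frac14\sqrt{\alpha D/K}\le\alpha/4$, so that all variances are at most $2\alpha$. When all arms have mean $\alpha+d$, some arm $a$ is pulled at most $K/D$ times in expectation. Make $a$ the good arm. The KL divergence from the first law of the history to the second is at most
\[
\frac KD\cdot\frac{d^2}{\alpha(1-\alpha)}\le\frac1{12}.
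\]
By Pinsker's inequality, $a$ is now pulled at most $K/D+K/4\le3K/4$ times in expectation. The regret is at least $dK/4=\sqrt{D\alpha K}/16$, which again suffices.

For the objective, use the same costs as cost $0$ and make the constraint cost zero.\qed

\section{Useful Lemmas}
\begin{lemma}[Stability of bagging; cf.~\cite{imr}]\label{lem:chang}
Let $F:\{1,2\}^n\to[0,1]$ have mean $p$ under the uniform distribution. Let $p_{r,1}$ and $p_{r,2}$ be its conditional means given coordinate $r$. Then $\sum_r(\sqrt{p_{r,1}}-\sqrt{p_{r,2}})^2\le4p\ln(1/p)$.
\end{lemma}
\begin{proof}
Assume $p>0$. The distribution with density $F/p$ has KL divergence at most $\ln(1/p)$ from the uniform one. The uniform distribution is a product, so the divergences of the $n$ marginals sum to at most $\ln(1/p)$. The $r$-th marginal is $(p_{r,1},p_{r,2})/(2p)$. By Pinsker's inequality its divergence is at least $(p_{r,1}-p_{r,2})^2/(8p^2)$. Finally, $(\sqrt{p_{r,1}}-\sqrt{p_{r,2}})^2\le(p_{r,1}-p_{r,2})^2/(2p)$.
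\end{proof}

\begin{lemma}[Change of weight]\label{lem:change}
For $u,v\ge0$ and $|t|\le1$, we have $ut\le6(\sqrt u-\sqrt v)^2+2v\psi(t)$, where $\psi(t)=\ln\frac{1+e^t}2$.
\end{lemma}
\begin{proof}
With $d=\sqrt u-\sqrt v$, we have $ut=vt+2d\sqrt v\,t+d^2t\le v(t+t^2/5)+6d^2$. Moreover,
\[
\psi(t)=\frac t2+\ln\cosh\frac t2\ge\frac t2+\frac{t^2}8-\frac{t^4}{192}\ge\frac t2+\frac{t^2}{10}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mart}
Let $Y_k\in[0,1]$ be $\F_k$-measurable, and let $\bar Y_k=\E[Y_k\mid\F_{k-1}]$. Each of the inequalities $\sum_k\bar Y_k\le2\sum_kY_k+2L$ and $\sum_kY_k\le2\sum_k\bar Y_k+L$ fails with probability at most $e^{-L}$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^{-t}\le1-t/2$ and $e^t\le1+2t$. Hence $\exp\sum_k(\bar Y_k/2-Y_k)$ and $\exp\sum_k(Y_k-2\bar Y_k)$ are supermartingales. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:eta}
If $u\in[0,3]$ and $\varepsilon\ge1/K$, then $\min_{\eta\in\mathcal E}(\eta u+\varepsilon/\eta)\le3\sqrt{u\varepsilon}+2\varepsilon$.
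\end{lemma}
\begin{proof}
If $u\le\varepsilon$, take $\eta=1$. Otherwise $\eta_0=\sqrt{\varepsilon/u}$ satisfies $\eta_0<1$ and $2\eta_0\ge1/K$. So $\mathcal E$ has a point in $[\eta_0,2\eta_0]$, and that point gives at most $3\sqrt{u\varepsilon}$.
\end{proof}

\end{document}
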